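# A short convergence proof for the generalized inertial forward-reflected-backward algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Jolaoso, Adegoke, Shehu and Yao studied a self-adaptive, doubly inertial forward-reflected-backward algorithm for the sum of a maximal monotone operator, a monotone Lipschitz operator and a cocoercive operator on a real Hilbert space. Their main theorem gives weak convergence to a zero of the sum, provided that a zero exists and the parameters satisfy three inequalities. We give a short, self-contained proof under a single, weaker inequality. We sum one estimate for a corrected iterate and apply the triangle inequality in $\ell^2$. This shows that the increments are square summable without constructing a Lyapunov function, and Opial's lemma then applies directly. If the set-valued operator is also strongly monotone, the same argument with geometric weights gives R-linear convergence under the same parameter condition.

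**Keywords:** Monotone inclusion; Forward-reflected-backward splitting; Inertial method; Self-adaptive step size; Weak convergence

## 1 Introduction

Let $H$ be a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. This note concerns the problem

$$
\text{find } p\in S:=\operatorname{zer}(A+B+C)=\{x\in H: 0\in Ax+Bx+Cx\}. \tag{1}
$$

Here $A$ is maximal monotone and is accessed through its resolvent $J_{\gamma A}=(I+\gamma A)^{-1}$. The monotone Lipschitz operator $B$ and the cocoercive operator $C$ are evaluated directly. In a convex-concave saddle point problem, for example, $A$ may carry the constraints, $B$ a bilinear coupling and $C$ the gradient of a smooth convex cost.

Forward-backward splitting can fail when its forward operator is not cocoercive. Tseng [13] overcame this with a second evaluation of $B$ in each iteration. Malitsky and Tam [7] reused the previous evaluation instead:

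$$
x^{k+1}=J_{\gamma A}\big(x^k-2\gamma Bx^k+\gamma Bx^{k-1}-\gamma Cx^k\big). \tag{2}
$$

For $C=0$, Hieu, Anh and Muu [3] equipped (2) with self-adaptive step sizes. Li, Jolaoso, Adegoke, Shehu and Yao [6] combined such steps with a two-step inertial term, with coefficients $\alpha$ and $\beta$, and a separate extrapolation inside $C$, with coefficient $\theta$. Their method is Algorithm 1 below, and their main result [6, Theorem 3.6] is its weak convergence under suitable parameter conditions.

The proof in [6] expands the squared norms of the extrapolated points and builds a Lyapunov function with six terms. It checks that this function is eventually nonnegative and nonincreasing, and then gives a separate argument for uniqueness of the weak cluster point. A similar analysis of a two-step inertial method appears in [5].

The shortest related proof known to us is that of Morin, Banert and Giselsson [8]. Their Corollary 5.1 treats $\beta=\theta=0$, with steps bounded in terms of the Lipschitz constant of $B$. They absorb the reflection and the momentum into a corrected iterate, and then use a weighted Young inequality to obtain a Lyapunov function. Their framework is extended in [9, 10].

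We take the corrected iterate from [8]. Our Lemma 3.4 adapts their inequality (5) and the rescaling in their Corollary 4.1. Estimates of this form also underlie the hybrid extragradient method of Solodov and Svaiter [12]. Our simplification lies in the next step, where a comparison of $\ell^2$ norms replaces the Lyapunov function. This is small-gain reasoning in the spirit of Zames [14]. Such reasoning has been used to obtain linear rates for strongly convex and strongly monotone problems [1, 4]. We apply it to the increments $x^k-x^{k-1}$, for which monotonicity suffices. No result from these works is assumed in our proofs.

**Contributions.**

- We prove [6, Theorem 3.6] at full strength. If $S\neq\emptyset$, $\alpha,\theta\ge0$ and $\beta\le0$, then Algorithm 1 converges weakly whenever
$$3\alpha-3\beta+2\mu+\tfrac12\gamma_1L_2(1+\theta)^2<1.$$
Here $\gamma_1>0$ is the initial step, $\mu>0$ is the constant in the step size rule, and $C$ is $1/L_2$-cocoercive. The hypotheses of [6] imply this inequality.
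- The proof handles the reflection and all three inertial terms by the triangle inequality. It has no Young weights to tune and no Lyapunov coefficients to find.
- If in addition $A+B$ is strongly monotone, we obtain R-linear convergence. This removes the restriction $\beta=0$ and the extra parameter bounds from [6, Theorem 3.8].

**Organization.** Section 2 recalls two standard facts. Section 3 states the algorithm and the results, and Section 4 concludes. The results of Section 3 are proved in the Appendix.

## 2 Preliminaries

An operator $T:H\rightrightarrows H$ is

(i) *monotone* if $\langle u-v,x-y\rangle\ge0$ whenever $u\in Tx$ and $v\in Ty$;

(ii) *$m$-strongly monotone*, where $m>0$, if this inner product is always at least $m\|x-y\|^2$;

(iii) *maximal monotone* if it is monotone and has no proper monotone extension.

A map $C:H\to H$ is *$1/L$-cocoercive* if $\langle Cx-Cy,x-y\rangle\ge L^{-1}\|Cx-Cy\|^2$ for all $x,y$. It is then monotone and $L$-Lipschitz. If $A$ is maximal monotone and $t>0$, then $J_{tA}$ is single-valued, defined on all of $H$ and nonexpansive [2, Chapter 23].

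**Lemma 2.1** (Opial; see [2, Lemma 2.47]). *Let $K\subset H$ be nonempty. Suppose that $\lim_k\|y^k-p\|$ exists for every $p\in K$, and that every weak sequential cluster point of $\{y^k\}$ lies in $K$. Then $\{y^k\}$ has a weak limit in $K$.*

The second fact is usually deduced from Rockafellar's sum theorem [11]. We include the standard contraction argument.

**Lemma 2.2.** *Let $A$ be maximal monotone, and let $F:H\to H$ be monotone and Lipschitz. If $s^k\in(A+F)y^k$, $s^k\to0$ and $y^k\rightharpoonup\bar y$, then $0\in(A+F)\bar y$.*

*Proof.* For small $t>0$, the map $y\mapsto J_{tA}(\bar y-tFy)$ is a contraction. Its fixed point $y$ satisfies $(\bar y-y)/t\in(A+F)y$. By monotonicity, $\langle(\bar y-y)/t-s^k,\,y-y^k\rangle\ge0$. In the limit, $-\|\bar y-y\|^2\ge0$. Hence $y=\bar y$ and $0\in(A+F)\bar y$. ∎

## 3 Main results

The hypotheses on the operators are those of [6].

**Assumption 3.1.** The operator $A:H\rightrightarrows H$ is maximal monotone, $B:H\to H$ is monotone and $L_1$-Lipschitz, and $C:H\to H$ is $1/L_2$-cocoercive, where $L_1,L_2>0$. The set $S$ in (1) is nonempty.

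**Assumption 3.2.** The parameters $\mu,\gamma_1>0$, $\alpha,\theta\ge0$ and $\beta\le0$ satisfy

$$
3\alpha-3\beta+2\mu+\frac{\gamma_1L_2}{2}(1+\theta)^2<1. \tag{3}
$$

**Algorithm 1** (Li et al. [6]). Start from any $x^{-1},x^0,x^1\in H$, with $\gamma_0=\gamma_1$. For $k\ge1$, put

$$
\begin{aligned}
u^k&=x^k+\alpha(x^k-x^{k-1})+\beta(x^{k-1}-x^{k-2}),\\
v^k&=x^k+\theta(x^k-x^{k-1}),\\
x^{k+1}&=J_{\gamma_kA}\big(u^k-\gamma_k(Bx^k+Cv^k)-\gamma_{k-1}(Bx^k-Bx^{k-1})\big),
\end{aligned}\tag{4}
$$

and

$$
\gamma_{k+1}=\min\left\{\gamma_k,\ \frac{\mu\|x^{k+1}-x^k\|}{\|Bx^{k+1}-Bx^k\|}\right\}, \tag{5}
$$

where the fraction is read as $+\infty$ if its denominator vanishes.

**Remark 3.3.** The hypotheses of [6] include the sign conditions of Assumption 3.2 and, for some $\delta\in(0,1/4)$,

$$
\theta<1,\qquad 2\mu<1-2\delta,\qquad 3\alpha-3\beta-4\alpha\beta+\gamma_1L_2(1+\theta)<2\delta. \tag{6}
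$$

Since $-4\alpha\beta\ge0$ and $(1+\theta)^2/2\le1+\theta$, adding the last two inequalities gives (3). Thus every parameter choice allowed in [6] satisfies Assumption 3.2. The converse fails: (6) forces $\alpha<1/6$, whereas (3) allows any $\alpha\in[0,1/3)$ when the other parameters are small.

Set

$$
\kappa:=1-\alpha-\beta,\qquad \eta:=\frac{\alpha+2|\beta|+\mu}{\kappa},\qquad \tau:=\frac{\gamma_1L_2}{2\kappa}.
$$

Under Assumption 3.2 we have $\kappa>0$, and (3) can be rewritten as

$$
2\eta+\tau(1+\theta)^2<1. \tag{7}
$$

The corrected iterate is

$$
z^k:=\frac1\kappa\Big(x^k-\alpha x^{k-1}-\beta x^{k-2}-\gamma_{k-1}(Bx^k-Bx^{k-1})\Big),\qquad k\ge1. \tag{8}
$$

**Lemma 3.4.** *Under Assumptions 3.1 and 3.2, for all $k\ge2$ and $p\in S$,*

$$
w^k:=\frac{\kappa}{\gamma_{k-1}}(z^{k-1}-z^k)\in(A+B)x^k+Cv^{k-1} \tag{9}
$$

*and*

$$
\|z^k-p\|^2+\|x^k-z^{k-1}\|^2\le\|z^{k-1}-p\|^2+\|x^k-z^k\|^2+\tau\|x^k-v^{k-1}\|^2. \tag{10}
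$$

**Lemma 3.5.** *Under Assumptions 3.1 and 3.2, $\sum_k\|x^k-x^{k-1}\|^2<\infty$.*

These two lemmas give the main theorem.

**Theorem 3.6.** *Under Assumptions 3.1 and 3.2, the iterates $x^k$ of Algorithm 1 have a weak limit, and this limit solves (1).*

**Remark 3.7.** By Remark 3.3, this contains [6, Theorem 3.6]. There is a small slip in the original proof. Collecting the terms of [6, (36)] produces $(1+\theta)^2$, rather than $1+\theta$, in the last square bracket of [6, (37)]. The theorem is unaffected, because the cocoercivity estimate used there has a factor of two to spare.

We turn to the strongly monotone case.

**Theorem 3.8.** *Let Assumptions 3.1 and 3.2 hold, and let $A+B$ be $m$-strongly monotone, as it is when $A$ is. Then $S$ consists of a single point $p$, and there are $M>0$ and $q>1$ such that $\|x^k-p\|\le Mq^{-k}$ for all $k\ge1$.*

**Remark 3.9.** Longer memory does not lengthen the proof. For real $\alpha_j,\theta_j$ and starting points $x^{1-s},\dots,x^1$, replace the first two lines of (4) by

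$$
u^k=x^k+\sum_{j=1}^s\alpha_j(x^{k+1-j}-x^{k-j}),\qquad v^k=x^k+\sum_{j=1}^s\theta_j(x^{k+1-j}-x^{k-j}).
$$

Under Assumption 3.1, weak convergence to a solution holds whenever $\mu,\gamma_1>0$ and

$$
\sum_{j=1}^s(\alpha_j+2j|\alpha_j|)+2\mu+\frac{\gamma_1L_2}{2}\Big(1+\sum_{j=1}^s|\theta_j|\Big)^2<1.
$$

To see this, replace $\alpha x^{k-1}+\beta x^{k-2}$ in (8) by $\sum_j\alpha_jx^{k-j}$, and take $\kappa=1-\sum_j\alpha_j$ and $\eta=(\mu+\sum_jj|\alpha_j|)/\kappa$. The proofs of Lemmas 3.4 and 3.5 and Theorem 3.6 then apply with $1+\sum_j|\theta_j|$ in place of $1+\theta$. For $s=1$ and $\theta_1=0$, this is the constant-step condition of [8, Corollary 5.1], with $\mu$ in place of $\gamma L_1$.

## 4 Conclusion

Under Assumptions 3.1 and 3.2, weak convergence of Algorithm 1 comes down to the inequality $(1-\eta)^2>\eta^2+\tau(1+\theta)^2$, which is (7). Its three terms bound the $\ell^2$ sizes of the three displacement terms in (10), measured relative to the increments. Because the inequality is strict, it survives a small geometric weight, and this gives the linear rate when $A+B$ is strongly monotone. We do not claim that (3) describes the largest possible parameter region.

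## Appendix

We begin with what follows directly from the definitions. By (5), the steps are nonincreasing and at least $\min\{\gamma_1,\mu/L_1\}$, so $\gamma_k\downarrow\gamma>0$. Also by (5), for $k\ge2$,

$$
\gamma_{k-1}\|Bx^k-Bx^{k-1}\|\le\mu_k\|x^k-x^{k-1}\|,\qquad\text{where } \mu_k:=\mu\gamma_{k-1}/\gamma_k\to\mu. \tag{11}
$$

By (8) and (4),

$$
\begin{aligned}
\kappa(z^k-x^k)&=\alpha(x^k-x^{k-1})+\beta(x^k-x^{k-2})-\gamma_{k-1}(Bx^k-Bx^{k-1}),\\
x^k-v^{k-1}&=(x^k-x^{k-1})-\theta(x^{k-1}-x^{k-2}).
\end{aligned}\tag{12}
$$

**Proof of Lemma 3.4.** For $k\ge1$, (8) and the definition of the resolvent in (4) give

$$
\begin{aligned}
\kappa(z^k-z^{k+1})&=u^k-x^{k+1}-\gamma_{k-1}(Bx^k-Bx^{k-1})+\gamma_k(Bx^{k+1}-Bx^k)\\
&\in\gamma_k\big(Ax^{k+1}+Bx^{k+1}+Cv^k\big).
\end{aligned}
$$

This is (9) with the index shifted. Now let $k\ge2$ and put $c:=Cv^{k-1}-Cp$. Since $-Cp\in(A+B)p$, monotonicity of $A+B$ and cocoercivity of $C$ yield

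$$
\langle w^k,x^k-p\rangle\ \ge\ \langle c,x^k-p\rangle\ \ge\ \frac{\|c\|^2}{L_2}+\langle c,x^k-v^{k-1}\rangle\ \ge\ -\frac{L_2}{4}\|x^k-v^{k-1}\|^2, \tag{13}
$$

where the last step completes the square. Multiply by $2\gamma_{k-1}/\kappa$. Then (10) follows from $\gamma_{k-1}\le\gamma_1$ and the identity

$$
2\langle z^{k-1}-z^k,x^k-p\rangle=\|z^{k-1}-p\|^2-\|z^k-p\|^2+\|x^k-z^k\|^2-\|x^k-z^{k-1}\|^2.\qquad∎
$$

**Proof of Lemma 3.5.** Suppose that $D_n:=\sum_{k=2}^n\|x^k-x^{k-1}\|^2\to\infty$. For a sequence $\{a^k\}$ in $H$, define

$$
N(a^k):=\limsup_{n\to\infty}\Big(\frac1{D_n}\sum_{k\le n}\|a^k\|^2\Big)^{1/2}.
$$

By Minkowski's inequality, $N$ is a seminorm on the sequences where it is finite. Since $D_n\to\infty$, it ignores any finite number of terms, and a delay does not increase it: $N(a^{k-1})\le N(a^k)$.

We have $N(x^k-x^{k-1})=1$, and hence $N(x^k-x^{k-2})\le2$. So (11) and (12) give

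$$
N(x^k-z^k)\le\eta,\qquad N(x^k-v^{k-1})\le1+\theta.
$$

Consequently,

$$
N(x^k-z^{k-1})\ge N(x^k-x^{k-1})-N(x^{k-1}-z^{k-1})\ge1-\eta>0.
$$

Fix $p\in S$ and sum (10) over $2\le k\le n$. The distances to $p$ telescope, leaving

$$
\sum_{k=2}^n\|x^k-z^{k-1}\|^2\le\|z^1-p\|^2+\sum_{k=2}^n\|x^k-z^k\|^2+\tau\sum_{k=2}^n\|x^k-v^{k-1}\|^2.
$$

Dividing by $D_n$ and taking upper limits gives $(1-\eta)^2\le\eta^2+\tau(1+\theta)^2$. This contradicts (7). ∎

**Proof of Theorem 3.6.** By Lemma 3.5, (11) and (12), the numbers

$$
r_k:=\|x^k-z^k\|^2+\tau\|x^k-v^{k-1}\|^2
$$

are summable. For $p\in S$, (10) gives $\|z^k-p\|^2\le\|z^{k-1}-p\|^2+r_k$. A nonnegative sequence with summable increases converges, so $\lim_k\|z^k-p\|$ exists. Since $x^k-z^k\to0$, the limit $\lim_k\|x^k-p\|$ exists too.

Next, $x^k-x^{k-1}\to0$ and $x^k-z^k\to0$ imply $z^{k-1}-z^k\to0$. As $\gamma_{k-1}\ge\gamma>0$, we get $w^k\to0$. Also $Cx^k-Cv^{k-1}\to0$, because $C$ is Lipschitz. By (9),

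$$
(A+B+C)x^k\ni w^k+Cx^k-Cv^{k-1}\to0.
$$

Lemma 2.2, with $F=B+C$, places every weak sequential cluster point of $\{x^k\}$ in $S$. Lemma 2.1 finishes the proof. ∎

**Proof of Theorem 3.8.** The operator $A+B+C$ is strongly monotone, so $S=\{p\}$. By (7) and continuity, we can choose $q>1$ so close to $1$ that $\varepsilon:=q^2-1\le\gamma m/\kappa$, $q^2\eta<1$ and

$$
(1-q^2\eta)^2>(1+2\varepsilon)q^2\eta^2+\tau(1+q\theta)^2. \tag{14}
$$

Strong monotonicity adds $m\|x^k-p\|^2$ to each lower bound in (13). We may therefore add $2\varepsilon\|x^k-p\|^2$ to the left side of (10). Since $\|z^k-p\|^2\le2\|x^k-p\|^2+2\|x^k-z^k\|^2$, it follows that

$$
q^2\|z^k-p\|^2+\|x^k-z^{k-1}\|^2\le\|z^{k-1}-p\|^2+(1+2\varepsilon)\|x^k-z^k\|^2+\tau\|x^k-v^{k-1}\|^2. \tag{15}
$$

Suppose that $E_n:=\sum_{k=2}^nq^{2k}\|x^k-x^{k-1}\|^2\to\infty$, and define

$$
N_q(a^k):=\limsup_{n\to\infty}\Big(\frac1{E_n}\sum_{k\le n}q^{2k}\|a^k\|^2\Big)^{1/2}.
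$$

This has the same properties as $N$, except that a delay now satisfies $N_q(a^{k-1})\le qN_q(a^k)$. Thus $N_q(x^k-x^{k-1})=1$ and $N_q(x^k-x^{k-2})\le1+q\le2q$. As before, (11) and (12) give

$$
N_q(x^k-z^k)\le q\eta,\qquad N_q(x^k-v^{k-1})\le1+q\theta,\qquad N_q(x^k-z^{k-1})\ge1-q^2\eta.
$$

Multiply (15) by $q^{2k}$ and sum over $2\le k\le n$. The distances to $p$ again telescope. Dividing by $E_n$ and taking upper limits contradicts (14).

Hence $\{E_n\}$ is bounded, and $\|x^k-x^{k-1}\|\le M_0q^{-k}$ for some $M_0>0$ and all $k\ge2$. So $\{x^k\}$ converges in norm, and its limit is $p$ by Theorem 3.6. Finally, for $k\ge1$,

$$
\|x^k-p\|\le\sum_{j>k}M_0q^{-j}=\frac{M_0}{q-1}\,q^{-k}.\qquad∎
$$

## References

[1] I. Anagnostides and I. Panageas, Frequency-domain representation of first-order methods: a simple and robust framework of analysis, arXiv:2109.04603, 2021.

[2] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

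[3] D. V. Hieu, P. K. Anh and L. D. Muu, Modified forward-backward splitting method for variational inclusions, *4OR* 19 (2021), 127–151.

[4] B. Hu and L. Lessard, Control interpretations for first-order optimization methods, arXiv:1703.01670, 2017.

[5] O. S. Iyiola, L. O. Jolaoso and Y. Shehu, Three-operator splitting method with two-step inertial extrapolation, arXiv:2410.01099, 2024.

[6] T. Li, L. O. Jolaoso, M. Adegoke, Y. Shehu and J.-C. Yao, Training of extreme learning machine network based on novel generalized inertial forward-reflected-backward splitting algorithm, authors' manuscript, 2025, eprints.soton.ac.uk/504771.

[7] Y. Malitsky and M. K. Tam, A forward-backward splitting method for monotone inclusions without cocoercivity, *SIAM J. Optim.* 30 (2020), 1451–1472.

[8] M. Morin, S. Banert and P. Giselsson, Nonlinear forward-backward splitting with momentum correction, arXiv:2112.00481, 2021. Numbering follows the arXiv version.

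[9] J.-C. Pesquet and F. Roldán, Nonlinear forward-backward algorithm for solving non-monotone+Lipschitz inclusions with applications to adjoint mismatch problems, arXiv:2608.22687, 2026.

[10] F. Roldán and C. Vega, Relaxed and inertial nonlinear forward-backward with momentum, arXiv:2412.02045, 2024.

[11] R. T. Rockafellar, On the maximality of sums of nonlinear monotone operators, *Trans. Amer. Math. Soc.* 149 (1970), 75–88.

[12] M. V. Solodov and B. F. Svaiter, A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator, *Set-Valued Anal.* 7 (1999), 323–345.

[13] P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, *SIAM J. Control Optim.* 38 (2000), 431–446.

[14] G. Zames, On the input-output stability of time-varying nonlinear feedback systems, Part I, *IEEE Trans. Automat. Control* 11 (1966), 228–238.
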